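\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\vote}[1]{\langle #1\rangle}

\title{\bf A Short Hardness Proof for Level-2 Strategies\\ in $\boldsymbol{k}$-Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Elkind, Grandi, Rossi and Slinko study a voter who expects each of the others either to be sincere or to use one of a given list of best responses to the sincere profile. They prove that under $k$-approval, for every fixed $k\ge4$, it is NP-hard to recognise this voter's undominated (level-2) strategies, and coNP-hard to recognise the strategies that weakly dominate his sincere vote. We give a simpler proof, by a direct reduction from three-dimensional matching, which works for every fixed $k\ge2$. For $k\ge3$, a variant of the reduction applies even if the other voters use only minimal manipulations. We also remove the case analysis from their polynomial-time algorithms for $k=1$, and for $k=2$ with minimal manipulations.
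\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that your reading group selects its next book by asking every member to name two titles. The front-runner is acceptable to you, but you suspect that some members will vote tactically for books that you dislike. You could name your favourite book and spend your second vote on protecting the front-runner. Could you come to regret it?

You could, if the tactical votes happened to combine so as to elect your favourite.

\begin{example}\label{ex:intro}
Five voters with the preferences in Table~\ref{tab:intro} each approve two candidates. Ties are broken by $w>x>p>y>z>d_1>\dots>d_5$. Under sincere voting every candidate has one point and $w$ wins. Voter~2 can elect $x$ by approving $x$ and $p$, and voter~3 can elect $y$ by approving $y$ and $z$. If voter~1 approves $p$ and $w$, then $w$ wins whichever of these manipulations take place. This helps him when exactly one of them does. When both take place, however, his sincere vote would have elected $p$.
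\end{example}

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
voter 1&voter 2&voter 3&voter 4&voter 5\\
\midrule
$p$&$d_2$&$x$&$y$&$w$\\
$d_1$&$d_3$&$d_4$&$z$&$d_5$\\
$w$&$x$&$y$&$w$&$p$\\
$\dots$&$\dots$&$\dots$&$\dots$&$\dots$
\end{tabular}
\caption{Protecting $w$ hurts voter 1 only if voters 2 and 3 both manipulate.}\label{tab:intro}
\end{table}

\citet{EGRS17} model such decisions using the cognitive hierarchy of \citet{CHC04}. A voter at level~0 is sincere, a voter at level~1 responds optimally to the sincere votes of the others, and a voter at level~2 allows for both kinds of opponent. A vote of the last voter is a \emph{level-2 strategy} if it is not weakly dominated, and an \emph{improving strategy} if it weakly dominates his sincere vote. Their Theorem~9, which is our main subject, states that under $k$-approval with any fixed $k\ge4$ these two properties are, respectively, NP-hard and coNP-hard to decide.

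We prove this theorem for every fixed $k\ge2$ (Theorem~\ref{thm:main}) by scaling up Example~\ref{ex:intro}. The level-2 voter's favourite $p$ can win only if the manipulators form a perfect three-dimensional matching. If there is no such matching, protecting $w$ is never harmful and sometimes useful. If there is one, $p$ wins it so narrowly that helping any serious rival would defeat her, and so the sincere vote is undominated.

The original proof starts from {\sc Exact Cover by 3-Sets}. It pads the instance with two gadgets and compares three votes of the level-2 voter. For a `no'-instance it determines the possible winners separately for empty, disjoint and overlapping families of sets, and then for a family taken from the padding. Our reduction leaves its instance unchanged and compares two votes. For a `no'-instance it needs no case distinction, because the extra point goes to the best candidate who can still win.

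Two shorter results complete the picture. Call a manipulation \emph{minimal} if it changes as few approvals as possible. We show that for every fixed $k\ge3$ both problems stay hard when the other voters use only minimal manipulations (Theorem~\ref{thm:min}). We also give one argument for the two polynomial-time cases of \citet[Theorems~4 and~7]{EGRS17}, namely $k=1$, and $k=2$ with minimal manipulations (Theorem~\ref{thm:alg}). For the two recognition problems, our theorems settle the cases that their paper lists as open: $k=2$ without minimality, $k=3$ with or without it, and $k\ge4$ with it.

\subsection{Related work}\label{sec:related}

Games among Gibbard--Satterthwaite manipulators are studied by \citet{EGRS15}, and their Nash equilibria under $k$-approval by \citet{GHRS17}. The closest work to ours is that of \citet{EGRS17}, whose theorem numbers we use. The abstract of its journal version \citep{EGRS20} also reports hardness for $k\ge4$, and we know of no later simplification. Besides the model, we take three devices from their reduction: private dummy candidates, element candidates who are tied with the sincere winner, and a candidate whose score counts manipulators. The observations on scores in Section~\ref{sec:level1} are close to their analysis of promoters and demoters.

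\citet{CWX11} study weak dominance for a manipulator who knows the other votes only as partial orders. They obtain hardness for several other voting rules by making dominance depend on whether one candidate can possibly win, and we follow this plan. They also decide dominance under Plurality by enumerating pairs of winners and solving flow problems. That idea underlies both the algorithms of \citet{EGRS17} and Section~\ref{sec:alg}.

With partial orders, deciding whether a candidate can win is already NP-hard under $2$-approval \citep{XC11,BD10}. We do not use this result, which places no incentive constraints on the possible votes. Reductions from three-dimensional matching, with extra voters to adjust the scores, are standard for scoring rules; see, e.g., \citet{HHS14}.

\paragraph{Paper outline.}
Sections~\ref{sec:prelim} and~\ref{sec:model} give the definitions, and Section~\ref{sec:level1} proves two lemmas on level-1 strategies. Section~\ref{sec:alg} treats the polynomial-time cases. Section~\ref{sec:hard} contains the main proof, which needs only the definitions and Lemma~\ref{lem:level1}. Section~\ref{sec:min} adapts it to minimal manipulations, and Section~\ref{sec:concl} concludes.

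\section{Preliminaries}\label{sec:prelim}

\subsection{Preferences and Voting Rules}

Let $C$ be a set of $m>k$ candidates with a tie-breaking order $>$. A \emph{vote} is a linear order on $C$. A vote $v$ \emph{approves} the set $\tp_k(v)$ of its first $k$ candidates. The \emph{score} of a candidate at a profile of votes is the number of votes that approve her. Candidate $a$ \emph{beats} candidate $b$ if $a$ has the higher score, or if the scores are equal and $a>b$. The \emph{$k$-approval} rule $\calR_k$ elects the candidate who beats all others; $\calR_1$ is called Plurality.

Throughout, $V=(v_1,\dots,v_n)$ is the profile of sincere votes. We write $a\succ_i b$ if $v_i$ ranks $a$ above $b$, and $a\succeq_i b$ if $a\succ_i b$ or $a=b$.

\subsection{Strategic Voting}

Let $(V_{-i},v)$ denote $V$ with $v$ in place of $v_i$. A vote $v$ of voter $i$ is \emph{manipulative} if $\calR_k(V_{-i},v)\succ_i\calR_k(V)$. It is a \emph{level-1 strategy} if $\calR_k(V_{-i},v)\succeq_i\calR_k(V_{-i},u)$ for every vote $u$. A manipulative vote $v$ is \emph{minimal} if it minimises the number of swaps, $|\tp_k(v_i)\setminus\tp_k(v)|$, among all manipulative votes of voter~$i$.

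\section{The Model}\label{sec:model}

The definitions in this section are those of \citet{EGRS17}. Voter~1 is the level-2 voter.

\subsection{Gibbard--Satterthwaite Games}

In a \emph{GS-game}, voter~1 may cast any vote. Every other voter $i$ has a strategy set $A_i$, made up of $v_i$ and any set, possibly empty, of his manipulative level-1 strategies.\footnote{\citet{EGRS17} omit from the set of players the voters $i\ne1$ who have no manipulative vote, and let them vote sincerely. Giving them the single strategy $v_i$ is equivalent. In both formulations voter~1 need not have a manipulative vote.} We say that $i$ \emph{deviates} if he does not cast $v_i$. The game is \emph{minimal} if for all $i\ne1$ every vote in $A_i\setminus\{v_i\}$ is minimal.

We use $P$ for an element of $A_2\times\dots\times A_n$, and $(u,P)$ for the profile in which voter~1 casts $u$ and the others follow $P$. A vote $u$ \emph{weakly dominates} a vote $v$ if $\calR_k(u,P)\succeq_1\calR_k(v,P)$ for all $P$, with strict preference for some $P$.

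\begin{definition}
A vote of voter~1 is a \emph{level-2 strategy} if no vote weakly dominates it. It is an \emph{improving strategy} if it weakly dominates $v_1$.
\end{definition}

\subsection{Algorithmic Questions}

To \emph{recognise} level-2 (respectively, improving) strategies is to decide, given a GS-game and a vote of voter~1, whether this vote is a level-2 (respectively, improving) strategy. The game is specified by $C$, $>$, $V$ and explicit lists $A_2,\dots,A_n$.

\section{Level-1 Strategies Under $\boldsymbol{k}$-Approval}\label{sec:level1}

In this section $w=\calR_k(V)$. The first lemma will show that our reductions produce GS-games.

\begin{lemma}\label{lem:level1}
Suppose that $v_i$ does not approve $w$ and has a candidate $c\ne w$ in position $k+1$. Then every vote $v$ with $\calR_k(V_{-i},v)=c$ is a manipulative level-1 strategy of voter $i$.
\end{lemma}

\begin{proof}
The vote is manipulative since $c\succ_i w$. Voter $i$ already approves all candidates that he prefers to $c$. He can neither raise their scores nor lower that of $w$, so $w$ beats them however he votes.
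\end{proof}

The second lemma is needed only for the algorithm. For $i\ne1$ let $\calB_i=\{\tp_k(v)\mid v\in A_i\}$, and let $L_i$ and $U_i$ be the intersection and the union of the sets in $\calB_i$.

\begin{lemma}\label{lem:interval}
If $k=1$, or if $k=2$ and the game is minimal, then $\calB_i$ consists of all $k$-element sets $B$ with $L_i\subseteq B\subseteq U_i$.
\end{lemma}

\begin{proof}
This is immediate if $k=1$ or $A_i=\{v_i\}$. Otherwise, view $\calB_i$ as the edge set of a graph. The claim holds for stars and for triangles, so it suffices to show that any two edges meet.

All votes $v\in A_i\setminus\{v_i\}$ elect the same candidate $q\succ_i w$ at $(V_{-i},v)$, and each of them approves $q$. Indeed, if $v$ does not, then $q$ gains no point, so $w$ must lose one. Then $v_i$ approves $w$ and hence $q$, so $q$ loses a point as well, and $w$ still beats her.

It remains to rule out that $\tp_2(v)$ and $\tp_2(v_i)$ are disjoint. In that case $v_i$ does not approve $q$, and hence does not approve $w$. Thus $v$ takes no point from $w$, and one extra point suffices for $q$ to overtake the winner at $V$. A single swap that brings in $q$ is therefore manipulative, contrary to the minimality of $v$.
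\end{proof}

\section{Plurality and 2-Approval}\label{sec:alg}

We use the flow network of \citet{EGRS17}, but replace their case analysis with one formula for its capacities. We rely on the standard fact that, in a network with integer lower bounds and capacities, the existence of a feasible integer flow can be decided in polynomial time \citep{AMO93}.

\begin{theorem}[\citealp{EGRS17}]\label{thm:alg}
In GS-games under Plurality, and in minimal GS-games under $2$-approval, weak dominance between two given votes of voter~1 is decidable in polynomial time. In these games, level-2 and improving strategies can also be recognised, and found when they exist, in polynomial time.
\end{theorem}

\begin{proof}
To compare votes $u$ and $v$, it is enough to decide for each ordered pair of distinct candidates $a,b$ whether some $P$ satisfies $\calR_k(u,P)=a$ and $\calR_k(v,P)=b$.

Let $s(c)$, $u(c)$ and $v(c)$ be the points that $c$ receives from $P$, $u$ and $v$, and let $[c>a]$ be $1$ if $c>a$ and $0$ otherwise. Then $a$ wins at $(u,P)$ exactly when $s(c)+u(c)+[c>a]\le s(a)+u(a)$ for all $c\in C$, and likewise for $b$ and $v$. Hence $P$ is as required if and only if there are $\alpha,\beta\in\{0,\dots,n-1\}$ such that $s(a)\ge\alpha$, $s(b)\ge\beta$ and, for all $c\in C$,
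\[
s(c)\le h(c):=\min\bigl\{\alpha+u(a)-u(c)-[c>a],\ \beta+v(b)-v(c)-[c>b]\bigr\}.
\]

For each choice of $\alpha,\beta$, build the following network. The source sends exactly $k$ units to each voter $i\ne1$. Voter $i$ has an arc of capacity~1 to each $c\in U_i$, with lower bound~1 if $c\in L_i$. Each candidate $c$ has an arc of capacity $h(c)$ to the sink, with lower bound $\alpha$ if $c=a$ and $\beta$ if $c=b$. All other lower bounds are~0, and the network is infeasible if a lower bound exceeds its capacity. By Lemma~\ref{lem:interval}, the feasible integer flows are exactly the choices of one set from each $\calB_i$ that satisfy the inequalities above. Thus $O(m^2n^2)$ flow computations decide weak dominance.

The remaining claims follow by comparing, in pairs, the at most $m^2$ sets that voter~1 can approve.
\end{proof}

\section{$\boldsymbol{k}$-Approval for $\boldsymbol{k\ge2}$}\label{sec:hard}

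We reduce from {\sc 3-Dimensional Matching}, which is NP-complete \citep{Karp72}. Its input consists of disjoint sets $X,Y,Z$ of the same size $\nu\ge2$ and a set $M\subseteq X\times Y\times Z$. The question is whether $M$ contains a \emph{perfect matching}, that is, $\nu$ pairwise disjoint triples.

\begin{theorem}\label{thm:main}
Fix $k\ge2$. In GS-games under $k$-approval, recognising level-2 strategies is {\em NP}-hard and recognising improving strategies is {\em coNP}-hard, even if $|A_i|\le2$ for all $i\ne1$.
\end{theorem}

\begin{proof}
The \emph{main} candidates are $w$, $p$ and the elements of $X\cup Y\cup Z$. In addition, every voter has $k$ \emph{dummy} candidates of his own. Ties are broken by
\[
w>X>p>Y>Z>\text{dummies},
\]
with any order inside each block. We write $\vote{c_1,\dots,c_j}$ for a vote that begins with the main candidates $c_1,\dots,c_j$ and continues with the voter's own dummies down to position $k$. The strategic voters are as follows; unspecified positions are filled arbitrarily.
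\begin{center}
\begin{tabular}{lccc}
\toprule
voter & sincere vote & its position $k+1$ & other strategy\\
\midrule
voter 1 & $\vote{p}$ & $w$ & any\\
an \emph{element voter} for each $x\in X$ & $\vote{\,}$ & $x$ & $\vote{x,p}$\\
a \emph{triple voter} for each $(x,y,z)\in M$ & $\vote{x}$ & $y$ & $\vote{y,z}$\\
\bottomrule
\end{tabular}
\end{center}
Their sincere votes give one point to $p$ and at most $|M|$ points to any other main candidate. Let $t=\nu+|M|$. Add \emph{filler} voters, each with a single strategy of the form $\vote{c}$, until at the sincere profile
\[
p\text{ has }t+1-\nu\text{ points, and every other main candidate has }t\text{ points.}
\]
The construction takes polynomial time. At every strategy profile $w$ has at least $t\ge2$ points, whereas a dummy can be approved only by her owner and by voter~1. So no dummy ever wins, and the outcome depends only on the scores of the main candidates.

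The sincere winner is $w$. If a single element or triple voter deviates, the candidate in position $k+1$ of his sincere vote wins with $t+1$ points. By Lemma~\ref{lem:level1}, we have defined a GS-game. Let $v=\vote{p,w}$ be a second vote of voter~1.

\smallskip\noindent
\emph{If $M$ contains a perfect matching, no vote weakly dominates $v_1$.}
Let $P$ be the profile in which exactly the element voters and the triple voters of the matching deviate. At $(v_1,P)$, the candidates in $\{w\}\cup X$ have $t$ points and those in $\{p\}\cup Y\cup Z$ have $t+1$. Thus $p$, the favourite of voter~1, wins. If he stops approving $p$, then $w$ beats her. If he approves any other main candidate, that candidate beats $p$. Hence a vote that is as good as $v_1$ against $P$ approves $p$ and no other main candidate. Such a vote always gives the same outcome as $v_1$, so it does not weakly dominate $v_1$.

\smallskip\noindent
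\emph{If $M$ contains no perfect matching, $v$ weakly dominates $v_1$.}
Suppose that $p$ wins at some profile $(v_1,P)$. Since she beats $w$, all $\nu$ element voters deviate, and she has exactly $t+1$ points. Each $x\in X$ has thereby gained a point and must lose one again, so the voter of some triple containing $x$ deviates. No member of $Y\cup Z$ lies in two such triples, as she would have at least $t+2$ points. Picking one such triple for each $x$ gives a perfect matching, a contradiction.

Thus the winner at $(v_1,P)$ is always a main candidate other than $p$, and among these voter~1 likes $w$ best. Switching to $v$ gives $w$ a point and changes no other main candidate's score. It therefore keeps the winner or elects $w$, and never hurts voter~1. When a single element voter $x$ deviates, it helps him, as it changes the winner from $x$ to $w$.

\smallskip
Consequently, $v_1$ is a level-2 strategy if and only if $M$ contains a perfect matching, and $v$ is an improving strategy if and only if it does not.
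\end{proof}

\begin{remark}
The reduction also shows, for every fixed $k\ge2$, that deciding whether voter~1 has any improving strategy is coNP-hard.
\end{remark}

\section{Minimal Manipulations for $\boldsymbol{k\ge3}$}\label{sec:min}

The deviations above make two swaps where one would do. To make both swaps necessary, we let a voter approve his favourite together with the two candidates who beat her.

\begin{theorem}\label{thm:min}
Fix $k\ge3$. In minimal GS-games under $k$-approval, recognising level-2 strategies is {\em NP}-hard and recognising improving strategies is {\em coNP}-hard.
\end{theorem}

\begin{proof}
We use dummies, fillers and the notation $\vote{\cdot}$ as before. The main candidates, in tie-breaking order and ahead of the dummies, are now
\[
w>a>b_1>\dots>b_{\nu-1}>p>r>Y>Z.
\]
The strategic voters are as follows.
\begin{itemize}
\item Voter~1 has sincere vote $\vote{p}$, with $r$ in position $k+1$ and $w$ last.
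\item For $j=1,\dots,\nu-1$, a \emph{transfer voter} has sincere vote $\vote{b_j}$, with $a$ in position $k+1$. He may deviate by swapping $b_j$ with $a$.
\item For each $x\in X$, an \emph{element voter} has sincere vote $\vote{b_1,w,a}$. For each $(x,y,z)\in M$, he may deviate by swapping $w$ with $y$ and $a$ with $z$.
\end{itemize}
Let $t=\nu+1$. Fillers bring the sincere scores to $t-1$ on $Y\cup Z$ and to $t$ on the other main candidates. Then $w$ is the sincere winner. No dummy ever wins, since $r$ always has at least $t\ge3$ points.

A lone deviation by a transfer voter elects $a$ with one swap, so by Lemma~\ref{lem:level1} it is a minimal manipulative level-1 strategy. A lone deviation by an element voter elects his favourite $b_1$, so it too is a manipulative level-1 strategy. It is minimal because every manipulative vote of his must elect $b_1$, whose score he cannot raise, and must therefore drop both $w$ and $a$. Thus we have a minimal GS-game.

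Suppose that $M$ contains a perfect matching. Let $P$ be the profile in which all transfer voters deviate and the element voters follow the matching. At $(v_1,P)$, candidate $w$ has $t-\nu$ points, $a$ and all $b_j$ have $t-1$, and the other main candidates have $t$. So $p$ wins. She loses if voter~1 stops approving her, or approves a main candidate other than $p$ and $w$. Hence a vote that is as good as $v_1$ against $P$ approves, among the main candidates, either $\{p\}$ or $\{p,w\}$. Against any profile, such a vote elects the same candidate as $v_1$ or elects $w$, whom voter~1 ranks last. So no vote weakly dominates $v_1$.

Now suppose that $M$ contains no perfect matching, and that $p$ wins at some $(v_1,P)$. She has $t$ points. Each $b_j$ must lose a point, so all transfer voters deviate. This gives $a$ another $\nu-1$ points. As $a$ must end below $t$, all $\nu$ element voters deviate. No member of $Y\cup Z$ may gain two points, so their triples form a perfect matching, a contradiction. Thus the winner at $(v_1,P)$ is always a main candidate other than $p$, and among these voter~1 likes $r$ best. The vote $\vote{p,r}$ keeps the winner or elects $r$, and it replaces $w$ with $r$ when the others are sincere. So it weakly dominates $v_1$.

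Hence $v_1$ is a level-2 strategy if and only if $M$ contains a perfect matching, and $\vote{p,r}$ is improving if and only if it does not.
\end{proof}

\section{Conclusions and Further Research}\label{sec:concl}

Level-2 reasoning is hard already for a voter who only asks whether to protect the sincere winner. Table~\ref{tab:summary} collects the resulting classification.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& $k=1$ & $k=2$ & fixed $k\ge3$\\
\midrule
all GS-games & in P & hard & hard\\
minimal GS-games & in P & in P & hard\\
\bottomrule
\end{tabular}
\caption{The two recognition problems. `Hard' means NP-hard for level-2 strategies and coNP-hard for improving strategies.}\label{tab:summary}
\end{table}

Our arguments leave the following questions unanswered.
\begin{itemize}
\item \citet{EGRS17} observe that recognising improving strategies is in the class DP. Is the problem DP-complete in the hard cases?
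\item Like theirs, our reductions select which level-1 strategies are available. What happens if each manipulator may use all of his level-1 strategies?
\item Does a similar reduction work for the Borda rule, which they also leave open?
\end{itemize}

\end{document}
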